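# Model Projection on Arbitrary Label Spaces: Duality and a Sharp Tail Law

Claude

*Autonomous unpublished manuscript*

***Abstract*—Model projection selects, among the conditional distributions that obey linear constraints, the one nearest to a reference model in $f$-divergence. Alghamdi et al. proved that the projection is unique and is a tilt of the reference, assuming finitely many labels, smooth data and strict feasibility. We extend this theorem to general label spaces and measurable data, with constraints imposed on every label, exact statistical parity included. An integral test on $f$ decides exactly when uniqueness and the tilt formula survive. We also determine, up to constants, the worst-case tail of the likelihood ratio between the projection and a regular reference. The upper bound depends on neither the number of labels nor the fairness tolerance, and finite alphabets already attain it. For cross-entropy and statistical parity over $d$ groups, the tail at level $t$ has order $1/t$, $1/\sqrt t$ and $1/\log t$ for $d=2,3,4$. For $d\ge5$ it does not decay, and both uniqueness and the tilt formula can fail.**

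## I. Introduction

The information projection of a distribution onto a set defined by linear constraints is, under suitable conditions, an exponential tilt [1]. Alghamdi, Asoodeh, Wang, Calmon, Wei and Ramamurthy [2] established a counterpart for conditional distributions and $f$-divergences. Their main result [2, Theorems 1 and 2] states that this *model projection* exists, is unique, and multiplies the reference model by a factor computed from a dual problem. Since common fairness criteria are linear constraints, the result underlies post-processing methods for classifiers [3], [4].

The problem is posed in [2] for a general label space, but it is solved for $c<\infty$ labels, differentiable data and finitely many strictly feasible constraints. The later work [4] keeps these hypotheses. They exclude regression and exact parity. The estimates also degenerate on large alphabets. For statistical parity with tolerance $\alpha$, the multiplier bound in [2, Eq. (28)] is proportional to $c/\alpha$. For the KL-divergence, the resulting lower bound on the projected probabilities is exponentially small in $c/\alpha$.

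We improve the theorem in three ways.

1. We prove existence, strong duality and dual attainment on standard Borel label spaces, where fairness imposes a continuum of constraints (Theorem 1).
2. We find the necessary and sufficient condition under which the projection is a unique tilt on every label space (Theorem 2).
3. We bound the tilt independently of the label space and of the tolerance (Theorem 3). If $f$ is superlinear, the tilt is bounded. For every other $f$ we prove a tail bound and a matching lower bound (Theorem 4). These estimates also strengthen [2] on finite alphabets.

Recent work on constrained post-processing treats finite label sets with entropic regularization [5], and quadratic regression through optimal transport [6]. The closest duality results are those of Carlier, Malamut and Sylvestre [7] and Kato and Wang [8]. They obtain multipliers for conditional moment equalities, with both marginals fixed and with KL as the regularizing divergence.

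For divergences of linear growth, it is classical that a minimizer may have a singular part or fail to exist [9], [10]. In spectral estimation this depends on the dimension of the domain, with critical value two for Burg's entropy [11]. Terjék and González-Sánchez [12] describe singular parts in regularized transport and exclude them by a sufficient integral condition on the metric and the marginals. Our condition involves no metric or smoothness on either space. It depends only on $f$ and on the number of independent constraints that can be active at one label. Its proof uses Minty's change of variables [13], which was applied to transport plans in [14], [15].

The proofs are in the Appendix.

**Notation.** Inequalities between vectors are coordinatewise, and $\mathbf 1$ is the all-ones vector. The input and label spaces $\mathcal X,\mathcal Y$ are standard Borel, and all functions are measurable. We write $P=P_X$, and $\mathbb E$ without a subscript refers to $X\sim P$ unless stated otherwise.

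## II. Model Projection Formulation

### A. Models and Divergences

Fix a probability measure $\nu$ on $\mathcal Y$, with full support if $\mathcal Y$ is finite, and put $\mu=P\otimes\nu$. The reference model has density $p(x,\cdot)>0$ with respect to $\nu$, so its joint law is $R=p\mu$. We identify any model with the joint law $\pi$ of the input $X$ and the output $\widehat Y$. Models are thus the probability measures on $\mathcal X\times\mathcal Y$ with first marginal $P$.

Let $f$ be convex, with $f(0)=f(0^+)$ and $M=f'(\infty)\in(-\infty,\infty]$. Write the Lebesgue decomposition of a model as $\pi=L_\pi R+\pi^s$, and set $L_\pi=\infty$ on an $R$-null set that carries $\pi^s$. The conditional $f$-divergence of $\pi$ from the reference is
$$D(\pi)=\int f(L_\pi)\,dR+M\,\pi^s(\mathcal X\times\mathcal Y),\tag{1}$$
with $\infty\cdot0=0$.

### B. Global and Labelwise Constraints

Given $G:\mathcal X\times\mathcal Y\to\mathbb R^k$ and $g:\mathcal X\to\mathbb R^\ell$, a model is *feasible* if
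$$\int G\,d\pi\le0,\tag{2}$$
$$\int_{\mathcal X\times B}g(x)\,d\pi\le0\quad\text{for every Borel set }B\subset\mathcal Y.\tag{3}$$
We call (2) *global* and (3) *labelwise*. Either $k$ or $\ell$ may be zero. A *projection* is a feasible model that minimizes $D$. The problem solved in [2] has $\mathcal Y$ finite and $\ell=0$.

**Definition 1.** Let $r\ge1$ be an integer. The function $g$ has *rank at most $r$* if, for every probability measure $Q$ on $\mathcal X$ with $P\ll Q$ and $g\in L^1(Q)$, the functions $g_i$ with $\int g_i\,dQ=0$ span a space of dimension at most $r$.

### C. The Dual Problem

Let $f^*(u)=\sup_{t\ge0}(tu-f(t))$ and
$$\Lambda=\{\lambda\in\mathbb R^\ell:\lambda_i\ge0\text{ whenever }\mathbb E g_i(X)<0\}.$$
A *potential* consists of $\gamma\in L^1(P)$, $\beta\in\mathbb R^k_{\ge0}$ and a $\nu$-integrable $\lambda:\mathcal Y\to\Lambda$ such that
$$w(x,y)=\gamma(x)+v(x,y),\qquad v(x,y)=-\langle\beta,G(x,y)\rangle-\langle\lambda(y),g(x)\rangle$$
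satisfies $w\le M$ on $\mathcal X_0\times\mathcal Y$ for some $\mathcal X_0$ of full $P$-measure. The dual problem is to maximize, over potentials,
$$J(\gamma,\beta,\lambda)=\mathbb E\gamma(X)-\int f^*(w)\,dR.\tag{4}$$

## III. Model Projection Theory

The following hypotheses parallel the four parts of [2, Assumption I].

**Assumption A:**

(a) The function $f:(0,\infty)\to\mathbb R$ is strictly convex and differentiable, with $f(1)=0$ and $f'(0^+)=-\infty$.

(b) The function $G$ is bounded, $g$ is $P$-integrable, and $\mathbb Eg(X)\le0$.

(c) If $k\ge1$, some model with a bounded $\mu$-density satisfies (3) and $\int G\,d\pi<0$.

(d) There are positive functions $p_1,p_2$ with $p(x,y)\ge p_1(x)p_2(y)$. Also, $pf(t/p)\in L^1(\mu)$ for each constant $t>0$.

The inequality in (b) says that models which ignore the input satisfy (3). No strict feasibility is required of (3). For the divergences in Table 1, part (d) allows Gaussian regression with fixed variance and a square-integrable mean function.

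Let $\phi=(f')^{-1}:(-\infty,M)\to(0,\infty)$.

**Theorem 1.** *Let Assumption A hold, and suppose that $\mathcal Y$ is finite, or $M=\infty$, or $k=0$. Then the minimum of $D$ over feasible models and the maximum of $J$ are attained, finite and equal. For every projection $\pi$ and every maximizer of $J$,*
$$w<M\ \text{ and }\ L_\pi=\phi(w)\quad\mu\text{-a.e.},\qquad\qquad w=M\quad\pi^s\text{-a.e.}\tag{5}$$
*Moreover, the law of $\widehat Y$ under $\pi$ is absolutely continuous with respect to $\nu$.*

It remains to decide when $\pi^s=0$. For $M<\infty$ define
$$\Psi_r(t)=\int_1^t\big(f'(t)-f'(\tau)\big)^{(r-1)/2}\,d\tau,\qquad1<t\le\infty.\tag{6}$$

**Theorem 2.** *Let Assumption A hold and let $g$ have rank at most $r$. Suppose that one of the following holds:*

*(i) $\mathcal Y$ is finite;*

*(ii) $M=\infty$;*

*(iii) $M<\infty$, $k=0$ and $\Psi_r(\infty)=\infty$.*

*Then the projection is unique. For any maximizer of $J$, its conditional density with respect to $\nu$ is*
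$$h^{\rm opt}(y|x)=p(x,y)\,\phi\big(\gamma(x)+v(x,y)\big),\tag{7}$$
*and $\gamma(x)$ is determined, for almost every $x$, by $\int h^{\rm opt}(y|x)\,\nu(dy)=1$.*

*Conversely, let $f$ satisfy A(a). If $(f,k,r)$ satisfies neither (ii) nor (iii), then the conclusion fails for some instance that satisfies Assumption A, has $k$ global constraints and has rank at most $r$.*

**Remark 1.** Case (i) with $\ell=0$ contains [2, Theorems 1 and 2], with models identified up to $P$-null sets. Maximizing (4) over $\gamma$ gives the negative of the dual objective in [2, Eq. (15)]. Under the hypotheses of [2], the normalizing $\gamma$ is continuous and $|\gamma-f'(1)|\le\sup|v|$, so (7) is continuous and bounded away from zero. Removing smoothness in this finite case is within reach of standard convex duality. The substance of Theorem 2 is in (ii), (iii) and the converse.

We next make the theorem quantitative. Call an instance *$K$-regular* if $k=0$ and
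$$K^{-1}\le p\le K,\qquad\sup_x|u(x)|\le K\,\mathbb E|u(X)|\quad\text{for all }u\in\operatorname{span}\{g_1,\dots,g_\ell\}.\tag{8}$$
Since $\nu$ is arbitrary, individual labels may have arbitrarily small probability.

**Theorem 3.** *Consider a $K$-regular instance that satisfies Assumption A and has rank at most $r$. There is a constant $C$, depending only on $f,K,\ell,r$, such that every projection $\pi$ has the following properties.*

*(a) $L_\pi\ge1/C$ almost everywhere.*

*(b) If $M=\infty$, then $L_\pi\le C$ almost everywhere.*

*(c) If $M<\infty$, then for all $1<t\le\infty$,*
$$\pi(L_\pi\ge t)\le\frac{C}{1+\Psi_r(t)}.\tag{9}$$

The mechanism behind (9) is as follows. If two pairs $(x,y)$ and $(x',y')$ have large likelihood ratios, the crossed pair $(x,y')$ often has a large ratio too. The requirement that the model at $x$ have total mass one limits how often this can happen.

## IV. Application to Fair Machine Learning

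### A. Fairness Criteria

Let the sensitive attribute $S$ take $d\ge2$ values, each with positive probability, and let $\widehat Y$ be generated from $X$ alone. *Statistical parity* with tolerance $\alpha\ge0$ requires
$$\big|\Pr(\widehat Y\in B\mid S=s)-\Pr(\widehat Y\in B)\big|\le\alpha\Pr(\widehat Y\in B)\quad\text{for all }s\text{ and }B.$$
*Equalized odds* requires the same conditionally on each value of a true outcome $Z$. We assume that $Z$ takes values in a finite set $\mathcal Z$ and that every pair $(s,z)$ has positive probability. The output may still be continuous, as it is for a risk score. On finite alphabets these are the criteria of [2, Table 1]. The third criterion there, overall accuracy equality, is global.

**Lemma 1.** *Both criteria have the form (3) with $\mathbb Eg=-\alpha\mathbf 1$. Statistical parity has $\ell=2d$ and rank at most $d-1$. Equalized odds has $\ell=2d|\mathcal Z|$ and rank at most $(d-1)|\mathcal Z|$.*

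For statistical parity the constraint functions are
$$\pm(\rho_s-1)-\alpha,\qquad\rho_s(x)=P_{S|X}(s|x)/P_S(s).\tag{10}$$
They lie in $\operatorname{span}\{\rho_s\}$, so the second condition in (8) can be checked without reference to $\alpha$ or $\mathcal Y$. If $S$ is a function of $X$, for example, it holds with $K=1/\min_sP_S(s)$.

### B. Discrimination Correction

Statistical parity already shows that Theorem 3(c) is sharp.

**Theorem 4.** *Let $f$ satisfy A(a) with $M<\infty$, and let $d\ge2$ and $0\le\alpha<1$. There are positive constants $K_0,t_0,c_0$, depending only on $f,d,\alpha$, with the following properties.*

*(a) For each finite $t\ge t_0$ there is a $K_0$-regular instance of statistical parity, with $d$ groups, tolerance $\alpha$ and finite $\mathcal X,\mathcal Y$, whose projection satisfies*
$$\pi(L_\pi\ge t)\ge\frac{c_0}{1+\Psi_{d-1}(t)}.$$

*(b) If $\Psi_{d-1}(\infty)<\infty$, there is a $K_0$-regular instance with $d$ groups and tolerance $\alpha$ that has more than one projection, and every projection has a nonzero singular part.*

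Lemma 1 and Theorems 2–4 give the following.

**Corollary 1.** *Consider statistical parity with $d$ groups and tolerance $\alpha\in[0,1)$. The projection is a unique tilt for all instances satisfying Assumption A if and only if $M=\infty$ or*
$$\int_1^\infty\big(M-f'(\tau)\big)^{(d-2)/2}\,d\tau=\infty.$$
*If $M<\infty$ and $K\ge K_0$, the supremum of $\pi(L_\pi\ge t)$ over projections of $K$-regular instances has order $1/(1+\Psi_{d-1}(t))$ as $t\to\infty$.*

| Divergence | $f(t)$ | Always a unique tilt iff | Worst-case $\pi(L_\pi\ge t)$ |
|---|---|---|---|
| KL | $t\log t$ | any $d$ | $0$ for $t>C$ |
| Squared Hellinger | $(\sqrt t-1)^2$ | $d\le6$ | $t^{-(6-d)/4}$ for $d\le5$; $1/\log t$ for $d=6$ |
| Cross-entropy | $-\log t$ | $d\le4$ | $t^{-(4-d)/2}$ for $d\le3$; $1/\log t$ for $d=4$ |
| Jensen–Shannon | $t\log t-(1+t)\log\frac{1+t}2$ | $d\le4$ | as for cross-entropy |

Table 1: Statistical parity over $d$ groups. Tails are given up to constants. Above each threshold the worst-case tail does not tend to zero.

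### C. Scope

We allow finitely many constraints per label. Continuous sensitive attributes, and equalized odds with a continuous true outcome, are therefore not covered. For equalized odds we prove that the integral condition with $r=(d-1)|\mathcal Z|$ is sufficient, but we do not claim that it is necessary. Estimation from samples is not addressed.

## Appendix

### A. Preliminaries

We use three published results.

- On a compact metric space, the functional (1) is convex and weakly lower semicontinuous [16, Section 2].
- If a real function on a product of convex sets is lower semicontinuous and quasiconvex in its first argument, and upper semicontinuous and quasiconcave in its second, and the first set is compact, then $\min\sup=\sup\min$ [17].
- Every bounded sequence in $L^1$ has a subsequence such that the Cesàro means of all its further subsequences converge almost everywhere to one integrable function [18].

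The Fenchel–Young inequality reads $tu\le f(t)+f^*(u)$ for $t\ge0$. By A(a), equality holds exactly when $u<M$ and $t=\phi(u)$, and $(f^*)'=\phi$ on $(-\infty,M)$. Taking $t=h/p$ gives
$$pf^*(w)\ge hw-pf(h/p).\tag{11}$$
By A(d) and convexity, the functions $pf(h/p)$ have a common $\mu$-integrable majorant when $h$ takes values in a fixed compact subset of $(0,\infty)$.

The choice $h=1$ shows that $f^*(w)$ has an $R$-integrable negative part, so $J\in[-\infty,\infty)$ is well defined. The inequality $f(t)\ge f'(1)(t-1)$ shows that $D\ge0$. Combining these lower bounds with $f(\phi(w))+f^*(w)=w\phi(w)$, we obtain for any potential with $w<M$ a.e.
$$\phi(w),\,w\phi(w)\in L^1(R)\quad\Longrightarrow\quad f(\phi(w)),\,f^*(w)\in L^1(R).\tag{12}$$

Let $I_0=\{i:\mathbb Eg_i=0\}$. If $\pi$ satisfies (3), then $z(y)=\mathbb E_\pi[g(X)\mid\widehat Y=y]\le0$ almost surely. For $i\in I_0$ the coordinate $z_i$ has mean zero, so it vanishes. Hence, almost surely,
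$$\lambda_iz_i(y)\le0\quad\text{for all }\lambda\in\Lambda\text{ and all }i.\tag{13}$$

**Lemma 2.** *If $\pi$ is feasible with $D(\pi)<\infty$, and a potential has $J>-\infty$, then $D(\pi)\ge J$. Equality holds if and only if (5) holds and*
$$\Big\langle\beta,\int G\,d\pi\Big\rangle=0,\qquad\lambda_i(\widehat Y)z_i(\widehat Y)=0\quad\pi\text{-a.s. for all }i.\tag{14}$$

*Proof.* We have $wL_\pi\le f(L_\pi)+f^*(w)$ $R$-a.e. and $w\le M$ $\pi^s$-a.e. Also $\pi^s=0$ if $M=\infty$. Thus $w$ has a $\pi$-integrable positive part, and
$$\int w\,d\pi\le D(\pi)+\int f^*(w)\,dR,$$
with equality exactly under (5).

The function $u=\langle\lambda(y),g(x)\rangle=\gamma-\langle\beta,G\rangle-w$ therefore has an integrable negative part. By (13), its integral over each set $\mathcal X\times\{|\lambda|\le n\}$ is nonpositive. Monotone convergence gives $u\in L^1(\pi)$ and $\int u\,d\pi\le0$. Hence $\int w\,d\pi\ge\mathbb E\gamma$, with equality exactly under (14). ∎

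### B. Proof of Theorem 1

*Step 1: Minimax.* By Borel isomorphism, take $\mathcal X$ and $\mathcal Y$ to be closed subsets of the Cantor set. Let $\mathcal Y_0$ be the support of $\nu$. The set $\Pi_0$ of models carried by $\mathcal X\times\mathcal Y_0$ is convex and weakly compact. Call $v$ *simple* if $\beta\ge0$ and $\lambda\ge0$ is locally constant on $\mathcal Y_0$. Extend such a $\lambda$ to $\mathcal Y$ by one of its values.

For $b\in L^1(P)$ and $B$ clopen in $\mathcal Y_0$, the map $\pi\mapsto\int b(x)1_B(y)\,d\pi$ is continuous on $\Pi_0$. Indeed, the first marginal is fixed and $b$ is an $L^1(P)$-limit of continuous functions. If $\mathcal Y$ is finite, this also shows that $\int G\,d\pi$ is continuous. If $M=\infty$, the densities $L_\pi$ are uniformly integrable on each sublevel set of $D$. Approximating $G$ in $R$-measure by uniformly bounded continuous functions then shows that $\int G\,d\pi$ is continuous on that set.

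For simple $v$, the integral $\int v\,d\pi$ is bounded on $\Pi_0$. In all three cases it follows that
$$\mathcal L(\pi,v)=D(\pi)-\int v\,d\pi$$
is convex and lower semicontinuous in $\pi$. Its supremum over simple $v$ is $D(\pi)$ if $\pi$ is feasible and $\infty$ otherwise, because the clopen sets form a generating algebra. Sion's theorem, applied to $\arctan\mathcal L$, gives
$$D^*:=\min_{\pi\in\Pi_0\text{ feasible}}D(\pi)=\sup_{v\text{ simple}}\ \min_{\pi\in\Pi_0}\mathcal L(\pi,v).\tag{15}$$

Let $h_*$ be the density in A(c), or $h_*=1$ if $k=0$. For small $\delta>0$, the density $h_0=(1-\delta)h_*+\delta$ is feasible and satisfies $\int Gh_0\,d\mu\le-s_0\mathbf 1$ for some $s_0>0$. It is bounded above and away from zero, so $D^*<\infty$.

*Step 2: A maximizing sequence.* Fix a simple $v$ and an input $x$. The map
$$s\mapsto\int p(x,y)\,\phi(s+v(x,y))\,\nu(dy)$$
increases continuously from $0$ to $\infty$ on $(-\infty,M-\sup_yv(x,y))$. If $M=\infty$, this holds because $v(x,\cdot)$ is bounded. Otherwise it holds because $v(x,\cdot)$ takes finitely many values, each on a set of positive $\nu$-measure.

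Let $\gamma(x)$ be the point where this map equals one. Then $\gamma$ is measurable and $|\gamma(x)-f'(1)|\le\sup_y|v(x,y)|$, and the right side has a $P$-integrable majorant. We obtain a potential with $\phi(w)R\in\Pi_0$. By (12), $\mathcal L(\phi(w)R,v)=J(\gamma,\beta,\lambda)$. So (15) yields potentials $(\gamma_n,\beta_n,\lambda_n)$ with $J_n\ge D^*-1/n$.

*Step 3: Bounds.* Choose $I_1\subset I_0$ such that $(g_i)_{i\in I_1}$ is a basis of the span of $(g_i)_{i\in I_0}$ in $L^1(P)$. Rewriting in this basis, we may assume $\lambda_{n,i}=0$ for $i\in I_0\setminus I_1$. Moving the means into $\gamma_n$, we may also assume $\int\lambda_{n,i}\,d\nu=0$ for $i\in I_1$. These operations preserve $\mathbb E\gamma_n$, and they preserve $w_n$ outside a null set of inputs.

Apply (11) with $h=h_0+(\delta/2)\operatorname{sign}w_n$, and apply (13) to the model $h_*\mu$. This gives
$$s_0\|\beta_n\|_1+\delta\int\langle\lambda_n,-\mathbb Eg\rangle\,d\nu+\frac\delta2\|w_n\|_{L^1(\mu)}\le C-J_n\le C+1.$$
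Thus $\beta_n$ is bounded, $w_n$ is bounded in $L^1(\mu)$, and $\lambda_{n,i}$ is bounded in $L^1(\nu)$ for $i\notin I_0$. Subtracting from $w_n$ its $\nu$-mean shows that $\sum_{i\in I_1}\lambda_{n,i}(y)g_i(x)$ is bounded in $L^1(\mu)$. By linear independence, the remaining $\lambda_{n,i}$ are bounded in $L^1(\nu)$. Hence $\gamma_n$ is bounded in $L^1(P)$.

*Step 4: Attainment.* By Komlós's theorem, pass to Cesàro means along a subsequence so that $\beta_n\to\beta$, $\gamma_n\to\gamma$ $P$-a.e. and $\lambda_n\to\lambda$ $\nu$-a.e. Concavity of $J$ preserves $\liminf J_n\ge D^*$. Where $\lambda_n$ does not converge, set $\lambda=\lambda(y_*)$ for a fixed point of convergence $y_*$.

The limit is a potential. Indeed, the condition $w\le M$ is vacuous if $M=\infty$. There are no exceptional labels if $\mathcal Y$ is finite. If $k=0$, then $w(\cdot,y)=w(\cdot,y_*)$ at every exceptional label.

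Now write
$$-J=\int\big(pf^*(w)-w\big)\,d\mu+\int\langle\lambda,-\mathbb Eg\rangle\,d\nu-\Big\langle\beta,\int G\,d\mu\Big\rangle.$$
The first integrand is at least $-pf(1/p)$, and the second is nonnegative. Fatou's lemma and the lower semicontinuity of $f^*$ give $J(\gamma,\beta,\lambda)\ge D^*$. Lemma 2 applies to all feasible models, including those outside $\Pi_0$. Therefore both optimal values equal $D^*$, and every optimal pair satisfies (5) and (14).

*Step 5: The law of $\widehat Y$.* If $M=\infty$ or $\mathcal Y$ is finite, then $\pi\ll\mu$. Otherwise $k=0$. Let $\nu(B)=0$, and choose $y_*$ with $w(\cdot,y_*)<M$ $P$-a.e. Redefining $\lambda=\lambda(y_*)$ on $B$ gives another maximizer of $J$. For this maximizer, (5) forces $\pi^s(\mathcal X\times B)=0$. Hence $\pi(\mathcal X\times B)=0$. ∎

### C. The Crossing Estimate

**Lemma 3.** *Let $(U,V)$ and $(U',V')$ be independent and identically distributed in $[-1,1]^r\times[-1,1]^r$. There is $c_r>0$, depending only on $r$, such that for all $s>0$,*
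$$\Pr\big(\langle U,V'-V\rangle\le s\big)\ge c_r\min\{1,s\}^{(r-1)/2}.$$

*Proof.* Put $\Theta=U/\|U\|_\infty$, with $\Theta=\mathbf 1$ if $U=0$. Let $i$ be the first coordinate with $|\Theta_i|=1$. Divide $[-2,2]^{r-1}$ into $n^{r-1}$ cubes of side $4/n$. Assign to $(U,V)$ a cell consisting of $i$, the sign $\Theta_i$, and the cube that contains $(V_j-\Theta_j)_{j\ne i}$. There are $2rn^{r-1}$ cells. By the Cauchy–Schwarz inequality, the two copies share a cell with probability at least $1/(2rn^{r-1})$.

On that event $\Theta_i=\Theta'_i$. The inequality $-ab\le(a-b)^2/4$ then gives
$$\langle\Theta,V'-V\rangle+\langle\Theta',V-V'\rangle=-\sum_{j\ne i}(\Theta_j-\Theta'_j)(V_j-V'_j)\le\frac{4(r-1)}{n^2}.$$
Take $n=\lceil\sqrt{2r/s}\,\rceil$. One of the two terms on the left is then at most $s$. By symmetry, the first term is at most $s$ with probability at least $1/(4rn^{r-1})$. Since $\|U\|_\infty\le1$, the same holds for $\langle U,V'-V\rangle$. ∎

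For the rest of this subsection let $k=0$, and fix a projection $\pi$ and a maximizer of $J$. By Theorem 1, we can disintegrate $\pi(dx,dy)=\pi_y(dx)\,\nu(dy)$. For $\nu$-a.e. $y$,
$$\pi_y=p(\cdot,y)\,\phi(w(\cdot,y))\,P+\pi^s_y,$$
where $\pi^s_y$ is carried by $\{w(\cdot,y)=M\}$, and the mass $\eta(y)=\pi_y(\mathcal X)$ lies in $(0,\infty)$. Any fixed $P$-null set is $\pi_y$-null for almost every $y$.

Let $I(y)=\{i:z_i(y)=0\}$. Since $P\ll\pi_y$, Definition 1 and (14) show that, for almost every $y$,
$$\lambda(y)\text{ is supported on }I(y),\qquad\dim\operatorname{span}\{g_i:i\in I(y)\}\le r.\tag{16}$$

**Lemma 4.** *Let $M<\infty$, $A\subset\mathcal X$ and $B\subset\mathcal Y$. Suppose that $p\ge1/K_1$ on $A\times B$ and $\eta\le K_1$ on $B$. Suppose also that*
$$w(x,y)-w(x,y')=\langle U(x),V(y')-V(y)\rangle\quad\text{for }x\in A,\ y,y'\in B,$$
*where $U$ and $V$ take values in $[-K_1,K_1]^r$. Then, for $1<t\le\infty$,*
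$$\pi\big((A\times B)\cap\{w\ge f'(t)\}\big)\le C(f,r,K_1)/\Psi_r(t).$$

*Proof.* Denote the set by $E$ and assume $q=\pi(E)>0$. Draw $(X_1,Y_1)$ and $(X_2,Y_2)$ independently from $\pi(\cdot\mid E)$. The law of $X_1$ is absolutely continuous with respect to $P$, and the law of $Y_2$ is at most $K_1\nu/q$. In particular $w(X_1,Y_2)<M$ almost surely. Since $\int p\,\phi(w)\,d\nu\le1$ for almost every $x$,
$$\mathbb E\,\phi(w(X_1,Y_2))\le K_1^2/q.$$

Let $1<\tau<t$. Because $w(X_1,Y_1)\ge f'(t)$, we have $\phi(w(X_1,Y_2))\ge\tau$ whenever
$$\langle U(X_1),V(Y_2)-V(Y_1)\rangle\le f'(t)-f'(\tau).$$
The right side lies in $(0,M-f'(1)]$. By Lemma 3, after scaling, this event has probability at least $c\,(f'(t)-f'(\tau))^{(r-1)/2}$, where $c=c(f,r,K_1)>0$. Integrating over $\tau$ gives $c\,\Psi_r(t)\le K_1^2/q$. ∎

### D. Proof of Theorem 2

By (5), the first assertion follows once $\pi^s=0$ for every projection. This is immediate in cases (i) and (ii).

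In case (iii), discard the null set of labels where (16) fails. For $n\in\mathbb N$ and $I\subset\{1,\dots,\ell\}$, consider the rectangle with sides
$$A=\{p_1\ge1/n,\ |g|\le n\},\qquad B=\{p_2\ge1/n,\ \eta\le n,\ |\lambda|\le n,\ I(y)=I\}.$$
These countably many rectangles cover $\pi$-almost all of $\mathcal X\times\mathcal Y$. On each nonempty one, let $U$ list a basis chosen among $(g_i)_{i\in I}$, and let $V(y)$ list the coordinates of $\langle\lambda(y),g\rangle$ in that basis. Pad both with zeros to length $r$. Lemma 4 applies with $t=\infty$ and gives $\pi(w=M)=0$. Hence $\pi^s=0$.

For the converse we have $M<\infty$. If $k=0$ and $\Psi_r(\infty)<\infty$, use Theorem 4(b) with $d=r+1$.

If $k\ge1$, an example of the classical kind [9] suffices. Put $\psi(a)=\phi(M-a)$. Take a single input, $\mathcal Y=\{1,2,\dots\}$, $p=1$, $\ell=0$, and $\nu_j\propto2^{-j}/(1+\psi(1/j))$. By dominated convergence, there is $\beta_0$ such that $\sum_j\nu_j\psi(\beta/j)<1$ for all $\beta\ge\beta_0$. Let
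$$G(j)=1/j-\epsilon,\qquad\epsilon=\tfrac12\nu_1\psi\big(M-f'(1)+\beta_0\big),$$
and repeat this constraint $k$ times. A point mass at a large $j$ verifies A(c).

A tilt has weights $\nu_j\psi(b+\beta/j)$ with $b,\beta\ge0$. Normalization forces $\beta\le\beta_0$ and $b\le M-f'(1)$. The weight of $j=1$ is then at least $2\epsilon$, so no tilt is feasible. ∎

### E. Proof of Theorem 3

Fix a maximizer of $J$ and use the notation of Appendix C. The constants $C$ depend only on $f,K,\ell,r$.

*Step 1: An averaged bound.* Inequality (11) with $h=1+\frac12\operatorname{sign}w$, and the definition of $\Lambda$, give
$$pf^*(w)\ge w+\tfrac12|w|-C,\qquad\mathbb Ew(X,y)\ge\mathbb E\gamma\quad\text{for all }y.\tag{17}$$
Since $J\ge0$, it follows that $\|w\|_{L^1(\mu)}\le C$. Using $f^*(w)\ge w$, we also have
$$-K\|w\|_{L^1(\mu)}\le\int f^*(w)\,dR\le\mathbb E\gamma\le\|w\|_{L^1(\mu)}.$$
The negative part of $f^*(w)$ is at most $|w|$. Hence $|\mathbb E\gamma|\le C$ and $\int|f^*(w)|\,dR\le C$.

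*Step 2: A bound for each label.* Let $\bar\lambda=\int\lambda\,d\nu\in\Lambda$ and $\bar w(x)=\int w(x,y)\,\nu(dy)$. Then $\bar w<M$ $P$-a.e. By (13) and (14), for almost every $y$,
$$\int\big(\bar w-w(\cdot,y)\big)\,d\pi_y=\eta(y)\,\langle\lambda(y)-\bar\lambda,z(y)\rangle\ge0.\tag{18}$$
The integrand is nonpositive $\pi^s_y$-a.e., so (18) remains true with $\pi_y$ replaced by $p\,\phi(w)P$. Convexity of $f^*$, followed by Jensen's inequality, yields
$$\mathbb E\big[p(X,y)f^*(w(X,y))\big]\le\mathbb E\big[p(X,y)f^*(\bar w(X))\big]\le K^2\int|f^*(w)|\,dR\le C.$$
Together with (17), this gives $\mathbb E|w(X,y)|\le C$ on a set $\mathcal Y_1$ of full $\nu$-measure. We may assume that (16) holds on $\mathcal Y_1$. Differences $w(\cdot,y)-w(\cdot,y')$ lie in the span of the $g_i$, so (8) gives a constant $\Omega$ with
$$|w(x,y)-w(x,y')|\le\Omega\quad\text{for all }x\text{ and all }y,y'\in\mathcal Y_1.\tag{19}$$

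*Step 3: Parts (a) and (b).* For almost every $x$ there are two possibilities. If $\int p\,\phi(w)\,d\nu=1$, then $f'(1)$ lies between the infimum and the supremum of $w(x,\cdot)$ on $\mathcal Y_1$. Otherwise the model at $x$ has a singular part, and Theorem 1 gives $y\in\mathcal Y_1$ with $w(x,y)=M$. In both cases (19) gives $w(x,\cdot)\ge f'(1)-\Omega$ on $\mathcal Y_1$, which proves (a). If $M=\infty$, only the first case occurs. Then also $w\le f'(1)+\Omega$, which proves (b).

*Step 4: The density of $\widehat Y$.* Let $M<\infty$, and put $a=M-w$ and $\bar a=M-\bar w$. By Step 3, $0\le a\le C$. Since $\int\phi(w)\,d\nu\le K$, Markov's inequality gives $\nu\{\phi(w(x,\cdot))\ge2K\}\le1/2$. So $\bar a\ge2\epsilon$ $P$-a.e., where $\epsilon=(M-f'(2K))/4$. Using (18), and splitting according to whether $a\le\epsilon$,
$$2\epsilon\,\eta(y)\le\int\bar a\,d\pi_y\le\int a(\cdot,y)\,d\pi_y\le\epsilon\,\eta(y)+CK\phi(M-\epsilon).$$
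Thus $\eta\le C$ almost everywhere. Remove the exceptional labels from $\mathcal Y_1$.

*Step 5: Part (c).* Partition $\mathcal Y_1$ into at most $2^\ell$ nonempty sets $B_I=\{y:I(y)=I\}$, and fix $y_I\in B_I$. Equip $\operatorname{span}\{g_i:i\in I\}$ with the supremum norm, and let $U$ list an Auerbach basis. This is a basis whose vectors and coordinate functionals all have norm one. Let $V(y)$ list the coordinates of $\langle\lambda(y)-\lambda(y_I),g\rangle$, and pad both lists to length $r$. By (19), $\|V(y)\|_\infty\le\Omega$.

Lemma 4 now applies to each $\mathcal X\times B_I$. Summing over $I$ and using (5) gives $\pi(L_\pi\ge t)\le C/\Psi_r(t)$. The left side is also at most one, so (9) follows. ∎

### F. Proof of Lemma 1

We have $\Pr(\widehat Y\in B\mid S=s)=\int_{\mathcal X\times B}\rho_s\,d\pi$, which gives (10). The space $\operatorname{span}\{\rho_s\}$ has dimension at most $d$ and contains the constant $1$. For any $Q$, its elements of $Q$-mean zero form a subspace of dimension at most $d-1$.

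For equalized odds, put $\rho_{s,j}=P_{S,Z|X}(s,j|\cdot)/P_{S,Z}(s,j)$ and $\bar\rho_j=P_{Z|X}(j|\cdot)/P_Z(j)$. The constraint functions are $\pm(\rho_{s,j}-\bar\rho_j)-\alpha\bar\rho_j$. For fixed $j$ they lie in $\operatorname{span}_s\{\rho_{s,j}\}$. This space contains $\bar\rho_j$, whose $Q$-mean is positive when $P\ll Q$. Each $j$ therefore contributes at most $d-1$ dimensions. ∎

### G. Proof of Theorem 4

We build a model and a potential together, and certify them by Lemma 2. One block of inputs carries the large likelihood ratios. A further $d$ inputs restore statistical parity.

Put $r=d-1$, $m=d-2$, $e(\tau)=M-f'(\tau)$, and $\psi(a)=\phi(M-a)$. The functions $e$ and $\psi$ are decreasing and inverse to each other. Set
$$a_0=e(1/2),\qquad\kappa=\frac{e(2)}{2r},\qquad\Gamma=\frac{16r^2a_0}{e(1)},\qquad\omega=\frac{1-\alpha}{4(1+2\Gamma)}.$$
"Constant" below means depending only on $f,d,\alpha$.

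Choose $t_0>1$ such that every finite $t\ge t_0$ satisfies $e(t)\le e(2)/2$ and, when $m\ge1$, also $t\ge1+\Psi_r(t)$. This is possible because $\Psi_r(t)\le\int_1^te(\tau)^{m/2}d\tau=o(t)$ for $m\ge1$. Fix a finite $t\ge t_0$ for part (a), or $t=\infty$ for part (b). Write $\Psi=\Psi_r(t)$ and $\epsilon=e(t)$, with $e(\infty)=0$.

*Step 1: A kernel on a cube.* For finite $t$ and $m\ge1$, let
$$T=\{1/n,2/n,\dots,1\}^m,\qquad n=\big\lfloor(t/(1+\Psi))^{1/m}\big\rfloor.$$
For $m=0$, let $T$ be a single point; here $1+\Psi=t$. In both cases put $\Delta=t/|T|$. For $t=\infty$ we have $m\ge1$, and we put $T=[0,1]^m$ and $\Delta=1+\Psi$. In every case,
$$1+\Psi\le\Delta\le2^m(1+\Psi).$$

Let $\sigma$ be uniform on $T$, and define
$$H(\xi,d\xi')=1_{\{\xi'\ne\xi\}}\,\psi\big(\epsilon+\kappa|\xi-\xi'|^2\big)\,\sigma(d\xi')+\Delta\,\delta_\xi(d\xi').$$
The measure $\sigma(d\xi)H(\xi,d\xi')$ is symmetric. For finite $t$, the diagonal term has $\sigma$-density $t=\psi(\epsilon)$. For $t=\infty$ it is singular.

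We have $\sigma\{\xi':0<|\xi'-\xi|\le s\}\le(3s)^m$. Also, $\psi(\epsilon+\kappa s^2)\ge\tau$ is equivalent to $\kappa s^2\le f'(t)-f'(\tau)$. Integrating over $\tau$ gives
$$H(\xi,T)\le1+(9/\kappa)^{m/2}\Psi+\Delta\le C_1(1+\Psi)$$
for a constant $C_1\ge1$. Put $\theta=1/(4C_1(1+\Psi))$, so that $\theta\le1/4$ and $\theta H(\xi,T)\le1/4$.

*Step 2: Spaces and multipliers.* Let $\mathcal X=T\sqcup\{x_0,\dots,x_r\}$, $\mathcal Y=T\sqcup\{y_0,y_1\}$, and
$$\nu=\theta\sigma+\tfrac12\delta_{y_0}+(\tfrac12-\theta)\delta_{y_1}.$$
With $\mathbf u_i$ the standard basis of $\mathbb R^r$, define $\rho:\mathcal X\to\mathbb R^r_{\ge0}$ by
$$\rho(\xi)=(1-\alpha)\mathbf 1+\Gamma(2\xi,1),\qquad\rho(x_0)=0,\qquad\rho(x_i)=4r\,\mathbf u_i\quad(1\le i\le r).$$
Step 4 realizes these as the ratios in (10) for the first $r$ groups. Only the $r$ constraints $g_i=1-\alpha-\rho_i$ receive nonzero multipliers:
$$\lambda(\xi')=\Gamma^{-1}\big(\kappa\xi',\,a_0-\kappa|\xi'|^2\big),\qquad\lambda(y_1)=\Gamma^{-1}(0,\,a_0-\kappa),\qquad\lambda(y_0)=0.$$
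All entries lie in $[0,a_0/\Gamma]$.

Write $a=M-w=b(x)+\langle\lambda(y),g(x)\rangle$, where $b=M-\gamma$. On $T$ set $b(\xi)=\epsilon+\kappa|\xi|^2+a_0$. Direct substitution gives
$$a(\xi,\xi')=\epsilon+\kappa|\xi-\xi'|^2,\qquad a(\xi,y_1)\in[\kappa,e(2)],\qquad a(\xi,y_0)\in[a_0,2a_0].$$
Thus $\psi_j=\psi(a(\xi,y_j))$ satisfies $\psi_0\le1/2$ and $2\le\psi_1\le\psi(\kappa)$.

*Step 3: The inputs in $T$.* For each $\xi\in T$, solve
$$q_0+q_1=1-\theta,\qquad\psi_0q_0+\psi_1q_1=1-\theta H(\xi,T).$$
The ratio of the two right sides lies in $[3/4,4/3]$. Hence $q_0$ and $q_1$ are bounded below by a positive constant. At $\xi$, take the reference model and the candidate projection to be, respectively,
$$\theta\sigma+q_0\delta_{y_0}+q_1\delta_{y_1}\qquad\text{and}\qquad\theta H(\xi,\cdot)+\psi_0q_0\delta_{y_0}+\psi_1q_1\delta_{y_1}.$$
Give these inputs the measure $P|_T=\omega\theta\sigma$. This defines $\pi$ on $T\times\mathcal Y$.

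Let $\zeta(B)=\pi(T\times B)$ and $\zeta_i(B)=\int_{T\times B}\rho_i\,d\pi$. By symmetry of the kernel, $\zeta\le\omega\theta\sigma/4$ on $T$. Each of $y_0,y_1$ has $\zeta$-mass at most $\omega/4$. Since $\rho_i\le1+2\Gamma$ on $T$,
$$\zeta\le\omega\nu\le\nu/4,\qquad\zeta_i\le(1-\alpha)\nu/4.$$

*Step 4: Restoring parity.* Let $\vartheta(y_0)=1+\alpha$, and let $\vartheta=1-\alpha$ at every other label. Then $\int\vartheta\,d\nu=1$. Define
$$\pi(\{x_i\}\times\cdot)=\frac{\vartheta\nu-\zeta_i}{4r}\quad(1\le i\le r),\qquad\pi(\{x_0\}\times\cdot)=\nu-\zeta-\sum_{i=1}^r\pi(\{x_i\}\times\cdot).$$
The first $r$ measures lie between $3(1-\alpha)\nu/(16r)$ and $\nu/(2r)$. The last lies between $\nu/4$ and $\nu$. Let $P$ be the first marginal of $\pi$. The second marginal is $\nu$, and
$$\mathbb E_\pi[\rho_i(X)\mid\widehat Y=y]=\vartheta(y),\qquad\mathbb E\rho_i(X)=1.$$

Let $\chi=1/(2r\max\{4r,1+2\Gamma\})$. Set $P_{S|X}(i|x)=\chi\rho_i(x)$ for $i\le r$, and give the remaining probability to group $d$. Then $P_S(i)=\chi$ for $i\le r$, and
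$$\big|\mathbb E_\pi[\rho_d(X)\mid\widehat Y=y]-1\big|=\frac{r\chi}{1-r\chi}\,|\vartheta(y)-1|\le\alpha.$$
So $\pi$ satisfies statistical parity. The constraints $g_i$ are active at every label except possibly $y_0$, where $\lambda$ vanishes. This verifies (14).

*Step 5: The reference at $x_0,\dots,x_r$.* We have $|\langle\lambda(y),g(x_i)\rangle|\le4r^2a_0/\Gamma=e(1)/4$. The continuous function
$$b\mapsto\int\frac{\pi(dy|x_i)}{\psi\big(b+\langle\lambda(y),g(x_i)\rangle\big)}$$
is at most one at $b=3e(1)/4$ and at least one at $b=5e(1)/4$. Choose $b(x_i)$ between these values so that it equals one. Take $\pi(dy|x_i)/\psi(a(x_i,y))$ as the reference model at $x_i$. Here $a(x_i,y)\in[e(1)/2,3e(1)/2]$.

The reference density $p$ is now bounded above and below by positive constants. Every function in the span of the constraints is affine in the bounded vector $\rho$. Its supremum norm is therefore at most a constant times its largest absolute value on $\{x_0,\dots,x_r\}$. Each of these points has probability at least a positive constant. So the instance is $K_0$-regular for a constant $K_0$.

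*Step 6: Conclusion.* The function $w=M-a$ is bounded and at most $M$. Condition (5) holds by construction; when $t=\infty$, the singular part lies on the diagonal of $T\times T$, where $a=0$. By (12), $D(\pi)$ and $J$ are finite. Lemma 2 shows that $\pi$ is a projection. The diagonal contributes
$$\pi(L_\pi\ge t)\ge\omega\theta^2\Delta\ge\frac{\omega}{16C_1^2(1+\Psi)}.$$
For finite $t$ this proves (a).

For $t=\infty$ it shows that $\pi^s\ne0$. Append an independent uniform sign to the input and another to the label, and let $p$, $\rho$ and the potential ignore both. The new instance is still $K_0$-regular. Extend the absolutely continuous part of $\pi$ with independent signs. Extend the singular part either with equal signs or with opposite signs. The two resulting models are distinct and feasible, and both satisfy (5) and (14). Both are therefore projections. By (5), all projections share the same absolutely continuous part, so each has a nonzero singular part. This proves (b). ∎
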